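# Local minima of least squares cross-validation in supersmooth deconvolution: a 1/e law

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the local minima of the cross-validation criterion of the kernel deconvolution estimator when the error characteristic function is of order $(1+|t|)^a\exp(-\mu|t|^\gamma)$. The kernel belongs to a class of second order band-limited kernels, and the density satisfies mild moment and regularity conditions. If $\gamma\le 1$, the largest local minimizer is asymptotically optimal in probability. If $\gamma>1$, as for normal errors, it is optimal on an explicit event whose probability tends to $1-1/e$. On the complementary event the integrated squared error diverges at every local minimizer. We find the limit law of the size of this failure, and show that $V$-fold cross-validation replaces $1/e$ by $(1-1/V)^{V-1}$.

**Minima locaux de la validation croisée en déconvolution avec bruit super-régulier : une loi en 1/e**

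**Résumé.** Sous des conditions sur le noyau et sur la densité, le plus grand point de minimum local du critère de validation croisée est asymptotiquement optimal si l'exposant $\gamma$ du bruit vérifie $\gamma\le1$. Si $\gamma>1$, tous les minima locaux échouent avec une probabilité qui tend vers $1/e$.

## Version française abrégée

On observe $n$ copies indépendantes de $Y=X+\varepsilon$. Le bruit $\varepsilon$, indépendant de $X$, a une densité connue $h$. Notons $\hat b$ le plus grand point de minimum local du critère (2), et $T_n$ la plus petite solution positive de $n|\Phi_h(t)|^2=1$. Sous les hypothèses (A.1)–(A.4), nous obtenons l'alternative suivante.

Si $\gamma\le1$, le rapport $ISE(\hat b)/\inf_b ISE(b)$ tend vers 1 en probabilité. Si $\gamma>1$, tout dépend de l'événement $F_n=\{|\sum_j e^{iT_nY_j}|^2>n\}$, dont la probabilité tend vers $1/e$. Hors de $F_n$, ce rapport tend encore vers 1 en probabilité. Sur $F_n$, l'erreur quadratique intégrée tend vers l'infini en probabilité, quel que soit le minimum local retenu.

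---

## 1. Introduction

We observe independent copies $Y_1,\dots,Y_n$ of $Y=X+\varepsilon$, where the error $\varepsilon$ is independent of $X$. The densities of $Y$, $X$, $\varepsilon$ are $g$, $f$, $h$, and only $h$ is known. Write $\Phi_u(t)\triangleq\int e^{itx}u(x)\,dx$ and $\Phi_n(t)\triangleq n^{-1}\sum_j e^{itY_j}$. With kernel $K$ and bandwidth $b$, the deconvolution estimator of Stefanski and Carroll [14] is

$$f_b(x)\triangleq\frac1{2\pi}\int e^{-itx}\,\frac{\Phi_K(bt)\Phi_n(t)}{\Phi_h(t)}\,dt. \tag{1}$$

Its accuracy is measured by $ISE(b)\triangleq\int(f_b-f)^2$ and $MISE(b)\triangleq E\,ISE(b)$. The least squares cross-validation criterion is

$$CV(b)\triangleq\int f_b^2-\frac{1}{\pi n(n-1)}\sum_{j\ne k}\int\frac{\Phi_K(bt)}{|\Phi_h(t)|^2}\,e^{it(Y_j-Y_k)}\,dt. \tag{2}$$

Hesse [9] and Youndjé and Wells [16] proved that minimizing $CV$ is asymptotically optimal for ordinary smooth errors. The theorem of [16] searches a finite set of bandwidths near the correct order, and it leaves out supersmooth errors.

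In practice the correct order is not given, and $CV$ often has several local minima; see Delaigle and Gijbels [4,5]. For uncontaminated data such minima were analysed by Hall and Marron [8], and the customary advice is to retain the largest one. This Note asks a question that comes before any such advice: *with supersmooth errors, does $CV$ have a good local minimum at all?*

There are reasons for doubt. Unbiased risk estimates are unstable in ill-posed problems (Cavalier and Golubev [3], Lucka et al. [12]). For a penalized estimator with normal errors, Kent [11] observed in simulations that many realizations of the criterion are monotone over a very long interval. We know of no earlier work that determines the probability of this kind of failure, or the errors for which it persists as $n\to\infty$. We determine both for the estimator (1).

Two known ideas enter the proofs. The first is that the bias dominates at the best bandwidth (Stefanski [13], Butucea and Tsybakov [2]). The second is due to van Es and Uh [7]: beyond the Cauchy case, the noise in $f_b$ comes essentially from the single frequency $1/b$. It also underlies the limit theorems of Holzmann and Boysen [10] and of van Es and Gugushvili [6], which concern deterministic bandwidths. Here we must follow the sign of the derivative of $CV$ over all bandwidths, through the region where the signal disappears into the noise.

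Section 2 states the results and Section 3 proves them.

## 2. The results

We write $u\asymp v$ when $u/v$ lies between two positive constants. The assumptions are as follows.

**(A.1)** $|\Phi_h(t)|\asymp(1+|t|)^a\exp(-\mu|t|^\gamma)$ on $\mathbb R$, for some $a\in\mathbb R$, $\mu>0$, $\gamma>0$.

**(A.2)** $\Phi_K$ is real, even and $C^1$, equals 1 at 0 and vanishes outside $(-1,1)$. For some $r>1$, $-\Phi_K'(u)\asymp u(1-u)^{r-1}$ on $(0,1)$.

**(A.3)** $f\in L^2$, and $E|Y|^\delta<\infty$ for some $\delta>0$.

**(A.4)** The function $G(T)\triangleq\int_0^Tt^4|\Phi_f(t)|^2dt$ satisfies $\lim_{\eta\downarrow0}\limsup_{T\to\infty}G((1+\eta)T)/G(T)=1$.

*Remark 1.* – Condition (A.1) covers normal errors ($\gamma=2$), Cauchy and logistic errors ($\gamma=1$), and all symmetric stable laws. Condition (A.2) holds for $\Phi_K(u)=(1-u^2)_+^r$, where $r=3$ is the usual choice; it excludes the sinc kernel. Condition (A.4) holds whenever $G$ is bounded or regularly varying. This includes every $f$ with a square integrable second derivative, and the uniform and exponential densities.

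Let $\mathcal S_n$ be the set of stationary points of $CV$ in $(0,\infty)$. Let $\hat b$ be the supremum of its local minimizers, with $ISE(\hat b)=\infty$ if this does not define a number in $(0,\infty)$. Put

$$R_n\triangleq ISE(\hat b)\Big/\inf_{b>0}ISE(b).$$

Let $T_n$ be the smallest positive solution of $n|\Phi_h(t)|^2=1$, and set

$$F_n\triangleq\Big\{\Big|\sum_{j=1}^ne^{iT_nY_j}\Big|^2>n\Big\},\qquad\lambda_n\triangleq2\mu\gamma T_n^{\gamma-1}.$$

For $N(0,\sigma^2)$ errors, $T_n=\sqrt{\log n}/\sigma$ and $\lambda_n=2\sigma\sqrt{\log n}$.

Finally, let $\xi$ be the continuous centred stationary complex Gaussian process with $E\,\xi(s)\overline{\xi(t)}=\Phi_g(s-t)$ and $E\,\xi(s)\xi(t)=0$. Put $\tau\triangleq\inf\{s\ge0:|\xi(s)|\le1\}$.

**THEOREM 2.1.** – *Assume (A.1)–(A.4) with $\gamma>1$. Then $P(F_n)\to1/e$, and:*

*(i) conditionally on the complement of $F_n$, $R_n\to1$ in probability;*

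*(ii) conditionally on $F_n$, $\inf_{b\in\mathcal S_n}ISE(b)\to\infty$ in probability;*

*(iii) $\lambda_n^{-1}\log R_n\to\tau$ in distribution, where $\tau<\infty$ a.s. and $P(\tau>0)=1/e$.*

Thus no rule that chooses among the local minima, even one that knows $f$, can keep the error bounded with limiting probability above $1-1/e$. The largest local minimizer attains this value. The constant depends on none of $f$, $h$ and $K$.

The next result shows that $\gamma=1$ is the exact boundary.

**THEOREM 2.2.** – *Assume (A.1)–(A.4) with $\gamma\le1$. Then $R_n\to1$ in probability.*

Now fix $V\ge2$, let $n$ run through the multiples of $V$, and split the sample into $V$ equal folds. Let $\Phi^{(k)}$ and $\Phi^{(-k)}$ be the empirical characteristic functions of fold $k$ and of its complement. The $V$-fold criterion is

$$CV_V(b)\triangleq\frac1{2\pi V}\sum_{k=1}^V\int\frac{\Phi_K(bt)^2|\Phi^{(-k)}(t)|^2-2\Phi_K(bt)\operatorname{Re}\big(\Phi^{(-k)}(t)\overline{\Phi^{(k)}(t)}\big)}{|\Phi_h(t)|^2}\,dt.$$

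Put $W_n^V\triangleq\frac{n}{V(V-1)}\sum_k|\Phi^{(k)}-\Phi_n|^2$ and $F_n^V\triangleq\{n|\Phi_n(T_n)|^2>W_n^V(T_n)\}$.

**THEOREM 2.3.** – *Assume (A.1)–(A.4) with $\gamma>1$, and define $\hat b$ and $\mathcal S_n$ from $CV_V$. Then (i) and (ii) of Theorem 2.1 hold with $F_n^V$ in place of $F_n$, and $P(F_n^V)\to(1-1/V)^{V-1}$.*

This limit is $1/2$ for $V=2$ and decreases to $1/e$ as $V\to\infty$. In the main cases (A.4) can be dropped if the benchmark is the mean error.

**THEOREM 2.4.** – *Assume only (A.1)–(A.3), and replace $\inf_bISE(b)$ by $\inf_bMISE(b)$ in the definition of $R_n$. Then Theorem 2.2 remains true. Theorems 2.1 and 2.3 remain true provided $\gamma r\ge5$.*

For normal errors and the usual kernel, $\gamma r=6$. The $1/e$ law then holds for every square integrable density with a finite absolute moment of some positive order.

*Remark 2.* – When $\gamma>1$, part (ii) and the Hewitt–Savage law give $\limsup_n ISE(\hat b)=\infty$ a.s., in contrast with the almost sure optimality in [16]. The fault lies with the criterion, since the proof of Lemma 3.3 shows that some deterministic bandwidths $b\sim1/T_n$ are asymptotically optimal. Note that $T_n$ grows only logarithmically, and we make no claim about finite samples.

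## 3. Proofs

### 3.1. Notation and preliminary lemmas

Conditions (A.1)–(A.3) are assumed throughout. The letters $c,C$ denote positive constants, and integrals without limits are over $(0,\infty)$. We use $T=1/b$ and $\hat T=1/\hat b$. Put

$$w=|\Phi_h|^{-2},\qquad\varphi_T(t)=\Phi_K(t/T),\qquad\psi_T(t)=-\tfrac tT\,\Phi_K'(t/T),$$

so that $T\partial_T\varphi_T=\psi_T\ge0$. Define

$$A(T)=\int w\psi_T,\qquad v(T)=\frac1\pi\int w\varphi_T^2,\qquad p_T=\frac{w\psi_T}{A(T)},\qquad q_T=\frac{w\varphi_T^2}{\pi v(T)}.$$

Both $p_T$ and $q_T$ are probability densities on $[0,T]$. We write $\langle u\rangle_T=\int u\,p_T$ and $\|u\|_T^2=\langle(1-\varphi_T)|u|^2\rangle_T$.

Let $W_n=n(1-|\Phi_n|^2)/(n-1)$, which lies in $[0,2]$. By Parseval's identity,

$$CV(1/T)=\frac1\pi\int w\Big[(\varphi_T^2-2\varphi_T)|\Phi_n|^2+\frac2n\varphi_TW_n\Big].$$

Differentiation gives

$$T\frac{d}{dT}CV(1/T)=-\frac{2A(T)}{\pi n}\Delta_n(T),\qquad\Delta_n(T)\triangleq n\|\Phi_n\|_T^2-\Theta_n(T), \tag{3}$$

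with $\Theta_n(T)=\langle W_n\rangle_T$. Since $\Delta_n$ is continuous, it follows that

$$\text{if }\Delta_n>0\text{ on }(0,T']\text{ and }\Delta_n(T'')<0,\ \text{ then }\ T'\le\hat T\le T''\text{ and }\Delta_n(\hat T)=0. \tag{4}$$

Next put $\xi_n=\sqrt n(\Phi_n-\Phi_g)$ and

$$B(T)=\frac1\pi\int(1-\varphi_T)^2|\Phi_f|^2,\qquad N_n(T)=\frac1{\pi n}\int w\varphi_T^2|\xi_n|^2,$$

$$D(T)=\int\psi_T(1-\varphi_T)|\Phi_f|^2,\qquad Q_n(T)=n\|\Phi_g\|_T^2=\frac{nD(T)}{A(T)}.$$

The function $N_n$ is nondecreasing, $B\le\int_{\mathbb R} f^2$, and $MISE(1/T)=B(T)+EN_n(T)$. The triangle inequality gives

$$|B(T)^{1/2}-N_n(T)^{1/2}|\le ISE(1/T)^{1/2}\le B(T)^{1/2}+N_n(T)^{1/2}. \tag{5}$$

By (A.1), $2\mu T_n^\gamma=\log n+O(\log T_n)$ and $|\Phi_g(t)|\le Ce^{-c|t|^\gamma}$. In particular $g$ is bounded.

**LEMMA 3.1.** – *(a) For large $T$ and $0\le t\le T$, put $\ell=T^{1-\gamma}$ and $x=(T-t)/\ell$. Then*

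$$A(T)\asymp w(T)T^{1-\gamma r},\qquad v(T)\asymp A(T)T^{-\gamma(r+1)},\qquad\langle\varphi_T\rangle_T\asymp T^{-\gamma r}.$$

*Moreover $p_T(t)+q_T(t)\le C\ell^{-1}e^{-cx}$, and $p_T(t)\ge c\ell^{-1}$ when $1\le x\le2$.*

*(b) We have $D\le CB$ and $B(T)\ge cT^{-4}G(T)$. The function $B$ is nonincreasing and $T^CB(T)$ is nondecreasing.*

*(c) Uniformly in $T>0$, $\log Q_n(T)=2\mu(T_n^\gamma-T^\gamma)+O(\log(T+T_n))$.*

*(d) If (A.4) holds or $\gamma r\ge5$, then $\langle(1-\varphi_T)\Phi_g\rangle_T=o(\|\Phi_g\|_T)$ as $T\to\infty$.*

*Proof.* – With $u=t/T\in(0,1)$, (A.2) gives

$$\psi_T\asymp u^2(1-u)^{r-1},\qquad\varphi_T\asymp(1-u)^r,\qquad1-\varphi_T\asymp u^2. \tag{6}$$

(a) We have $1-u=xT^{-\gamma}$ and $T^\gamma-t^\gamma\asymp x$. The ratio of the polynomial factors in $w(t)/w(T)$ is bounded for $t\ge T/2$. For $t<T/2$ it is absorbed by the exponential, since $x\ge T^\gamma/2$ there. Hence $w(t)/w(T)\le Ce^{-cx}$, and $w(t)/w(T)\ge c$ for $x\le2$. Insert (6) and integrate in $x$.

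(b) Use (6), which implies $\psi_T\le C(1-\varphi_T)$, together with $TB'(T)=-2D(T)/\pi$.

(c) Since $|\Phi_f|\ge1/2$ near 0, (6) gives

$$D(T)\ge cT(1+T)^{-5}\qquad(T>0). \tag{7}$$

Also $A(T)\le CT(1+T)^Ce^{2\mu T^\gamma}$. This proves the lower bound. For the upper bound, use $D\le C$ and (a) when $T$ is large, and $\|\Phi_g\|_T\le1$ otherwise.

(d) Fix $x>0$, and let $\eta=xT^{-\gamma}$ and $J=[(1-\eta)T,T]$. By (a) and the Cauchy–Schwarz inequality,

$$|\langle(1-\varphi_T)\Phi_g\rangle_T|\le\|\Phi_g1_J\|_T+Ce^{-cx}\|\Phi_g\|_T.$$

As $x$ is arbitrary, it suffices to show that $I\triangleq\int_J\psi_T|\Phi_f|^2=o(D(T))$.

If $\gamma r\ge5$, the Riemann–Lebesgue lemma gives $I=o(T\eta^r)=o(T^{-4})$, and (7) applies. In general, (6) gives

$$I\le C\eta^{r-1}T^{-4}\big[G(T)-G((1-\eta)T)\big],\qquad D(T)\ge c\eta^{r-1}T^{-4}G((1-\eta)T).$$

Under (A.4) the ratio tends to 0. ∎

Let $\mathcal C$ be the separable Banach space of continuous $z:\mathbb R\to\mathbb C$ with $z(s)=o(s^2)$ at infinity, normed by $\sup_s|z(s)|/(1+s^2)$.

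**LEMMA 3.2.** – *(a) If $u_n\to\infty$, then $\xi_n(u_n+\cdot)\to\xi$ in distribution in $\mathcal C$.*

*(b) Almost surely, $\tau<\infty$ and every interval $(\tau,\tau+\eta)$ contains a point at which $|\xi|<1$.*

*Proof.* – (a) With $\alpha=\min(1,\delta/2)$ we have $|e^{ity}-e^{isy}|\le2|t-s|^\alpha|y|^\alpha$. So the functions $\cos ty$ and $\sin ty$, with $t$ in an interval of length $L$, are covered by $C_L\eta^{-1/\alpha}$ brackets of size $\eta\le1$ in $L^2(g)$. This bound does not depend on the position of the interval.

The expected supremum of an empirical process is at most a constant times its bracketing entropy integral [15, Corollary 19.35]. Hence $E\sup_{u\le t\le u+1}|\xi_n(t)|\le C$ for all $u$ and $n$, and therefore

$$E\sup_{|s|\ge L}\frac{|\xi_n(u_n+s)|}{1+s^2}\le\frac CL. \tag{8}$$

The covariances are

$$E\,\xi_n(s)\overline{\xi_n(t)}=\Phi_g(s-t)-\Phi_g(s)\overline{\Phi_g(t)},\qquad E\,\xi_n(s)\xi_n(t)=\Phi_g(s+t)-\Phi_g(s)\Phi_g(t).$$

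After the shift by $u_n$ they converge to those of $\xi$. On each compact interval the shifted classes are uniformly bounded and $L^2(g)$-equicontinuous, and they have a common integrable entropy bound. The central limit theorem for classes changing with $n$ [15, Theorem 19.28] then gives convergence on compact intervals. With (8), this proves (a).

(b) The variable $|\xi(0)|^2$ is standard exponential. Since $\Phi_g$ vanishes at infinity, the covariance of the indicators of $\{|\xi(0)|<1\}$ and $\{|\xi(k)|<1\}$ tends to 0. The proportion of integers $k\in[1,m]$ with $|\xi(k)|<1$ thus tends to $1-1/e$ in $L^2$, and $\tau<\infty$ a.s.

For the second claim it suffices to show that $P(\min_{[0,q]}|\xi|=1)=0$ for each rational $q>0$. Regard $\xi$ as a Gaussian element of $C([0,q],\mathbb C)$, with Cameron–Martin space $H$. Its law is carried by the closure of $H$, and shifts by elements of $H$ preserve its null sets [1, Theorems 3.6.1 and 2.4.5]. For $k\in H$, set

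$$E_k=\{z:\ \min|z|=1,\ \operatorname{Re}(\bar zk)>0\text{ on }[0,q]\}.$$

If $z\in E_k$ and $u>0$, then $\min|z+uk|>1$. The sets $E_k+uk$, $u>0$, are therefore disjoint. One of them must be null, so $E_k$ is null.

Any $z$ with $\min|z|=1$ belongs to $E_k$ as soon as $\sup|z-k|<1$. Letting $k$ run through a countable uniformly dense subset of $H$ finishes the proof. ∎

**LEMMA 3.3.** – *We have $\inf_bMISE(b)/B(T_n)\to1$. Under (A.4), also $\inf_bISE(b)/B(T_n)\to1$ in probability.*

*Proof.* – Fix $\eta\in(0,1)$ and put $T^\pm=(1\pm\eta)T_n$. By Lemma 3.1(b), $B(T_n)\ge cT_n^{-4}$, and $B(T^\pm)/B(T_n)$ lies between $(1+\eta)^{-C}$ and $(1-\eta)^{-C}$. By (A.1),

$$E\,\frac1n\int_0^{T^-}w|\xi_n|^2=O(n^{-c}),\qquad EN_n(T^+)\ge\frac{v(T^+)-C}{n}\to\infty, \tag{9}$$

where $c$ may depend on $\eta$. So $B(T^+)\le\inf MISE\le B(T^-)+O(n^{-c})$ for large $n$. Letting $\eta\to0$ proves the first claim.

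The upper bound on $\inf ISE$ follows from (5) and (9) at $T^-$. For the lower bound, let $u_n=(1+\eta/2)T_n$. For large $n$,

$$N_n(T^+)\ge n^c\int_{u_n}^{u_n+1}|\xi_n|^2,$$

which tends to infinity in probability by Lemma 3.2(a). By (5), so does $\inf_{T\ge T^+}ISE(1/T)$.

For $T\le T^+$, discard the frequencies in $[T^-,T^+]$ from the Parseval expression of $ISE$. By (9), uniformly in such $T$,

$$ISE(1/T)^{1/2}\ge\Big[B(T^+)-\frac1\pi\int_{T^-}^{T^+}|\Phi_f|^2\Big]_+^{1/2}-O_P(n^{-c}).$$

By Lemma 3.1(b), the integral is at most $C(T^+/T^-)^4[1-G(T^-)/G(T^+)]\,B(T^+)$. By (A.4), the factor multiplying $B(T^+)$ tends to 0 when $n\to\infty$ and then $\eta\to0$. ∎

We shall prove Theorems 2.1–2.3 with $B(T_n)$ as the denominator of $R_n$. We use (A.4) only through Lemma 3.1(d), and not at all when $\gamma\le1$. Lemma 3.3 then gives all four theorems.

### 3.2. Proofs of Theorems 2.1 and 2.3

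The following statement concerns a fixed sequence of samples. Write $\zeta_n=\xi_n(T_n+\cdot)$.

**PROPOSITION 3.4.** – *Let $\gamma>1$, and assume (A.4) or $\gamma r\ge5$. Consider a $C^1$ criterion satisfying (3). Suppose that:*

- *$\zeta_n\to z$ in $\mathcal C$;*
- *$\sup_{T\le T_n}\Theta_n(T)=O(T_n^4)$;*
- *$\Theta_n(T_n+s)\to\theta(s)$ locally uniformly, where $\theta\ge0$ is continuous.*

*If $|z(0)|^2<\theta(0)$, then $ISE(\hat b)/B(T_n)\to1$. If $|z(0)|^2>\theta(0)$, then $\inf_{b\in\mathcal S_n}ISE(b)\to\infty$.*

*Proof.* – Fix $\eta>0$. By Lemma 3.1(c), $Q_n(T)\ge\exp(c\eta T_n^{\gamma-1})$ for all $T\le T_n-\eta$ when $n$ is large. On the other hand $\sup_{[0,T_n]}|\xi_n|=O(T_n^2)$, and $\sqrt n\|\Phi_n\|_T\ge Q_n(T)^{1/2}-\|\xi_n\|_T$. Hence

$$\Delta_n>0\ \text{ on }(0,T_n-\eta]\ \text{ for large }n. \tag{10}$$

Now let $T=T_n+s$. The estimates below are uniform for $s$ in compact sets. As $\gamma>1$, we have $\ell=T^{1-\gamma}\to0$. Lemma 3.1(a) and dominated convergence give

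$$\int|\xi_n-z(s)|^2(p_T+q_T)\le C\int|\zeta_n(s-\ell x)-z(s)|^2e^{-cx}dx\to0. \tag{11}$$

Thus $\sqrt n\|\Phi_n\|_T=\|\sqrt n\Phi_g+z(s)\|_T+o(1)$. Expand the square. We have $\|1\|_T\to1$, and the cross term is $o(Q_n(T)^{1/2})$ by Lemma 3.1(d). This yields the basic expansion

$$\Delta_n(T_n+s)=(1+o(1))\,Q_n(T_n+s)+|z(s)|^2-\theta(s)+o(1). \tag{12}$$

Since $\log T_n=o(\lambda_n)$, Lemma 3.1 and (11) also give

$$Q_n(T)=e^{-\lambda_n(s+o(1))},\qquad\frac{v(T)}n=e^{\lambda_n(s+o(1))},\qquad N_n(T)=\frac{v(T)}n\big(|z(s)|^2+o(1)\big). \tag{13}$$

*Suppose $|z(0)|^2<\theta(0)$.* For every small $\eta>0$, (12) and (13) show that $\Delta_n(T_n+\eta)<0$ eventually. By (4) and (10), $\hat T-T_n\to0$ and $\Delta_n(\hat T)=0$. Then (12) forces

$$Q_n(\hat T)\to\theta(0)-|z(0)|^2>0.$$

Using (13) and Lemma 3.1(a),(b), we get

$$N_n(\hat T)\le C\,\hat T^{-\gamma(r+1)}\frac{A(\hat T)}n=C\,\hat T^{-\gamma(r+1)}\frac{D(\hat T)}{Q_n(\hat T)}=o(B(\hat T)).$$

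As $B(\hat T)/B(T_n)\to1$, the claim follows from (5).

*Suppose $|z(0)|^2>\theta(0)$.* Choose $\eta>0$ with $|z|^2>\theta$ on $[-\eta,\eta]$. By (10) and (12), $\Delta_n>0$ on all of $(0,T_n+\eta]$ for large $n$. Every stationary point therefore has $T>T_n+\eta$. At all these points, $N_n(T)\ge N_n(T_n+\eta)$, which tends to infinity by (13). Now apply (5). ∎

*Proof of Theorem 2.1.* – All the quantities involved are functions of $\zeta_n$. By Lemma 3.2(a) and Skorokhod's representation theorem, we may assume that $\zeta_n\to\xi$ in $\mathcal C$ almost surely.

We have $0\le\Theta_n\le2$. Also $\langle|\Phi_n|^2\rangle_{T_n+s}\to0$ locally uniformly, by (11), Lemma 3.1(a) and the decay of $\Phi_g$. So Proposition 3.4 applies with $z=\xi$ and $\theta\equiv1$.

By the definition of $T_n$, $\sqrt n|\Phi_g(T_n)|=|\Phi_f(T_n)|\to0$. Hence $\sqrt n\Phi_n(T_n)\to\xi(0)$, and the indicator of $F_n$ converges a.s. to that of $\{|\xi(0)|>1\}$. Since $|\xi(0)|^2$ is standard exponential, this event has probability $1/e$. Parts (i) and (ii) follow.

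We turn to (iii). If $|\xi(0)|<1$, then $\tau=0$ and $\log R_n\to0$. If $|\xi(0)|>1$, then $\tau>0$. Take $\eta\in(0,\tau)$. By (10) and (12), $\Delta_n>0$ on $(0,T_n+\tau-\eta]$ for large $n$. By Lemma 3.2(b), (12) and (13), there is $s\in(\tau,\tau+\eta)$ with $\Delta_n(T_n+s)<0$ for large $n$. So (4) gives $\hat T-T_n\to\tau$.

Since $|\xi(\tau)|=1$, (13) and (5) give $\log ISE(\hat b)=\lambda_n(\tau+o(1))$. Finally, $\log B(T_n)=O(\log T_n)=o(\lambda_n)$. ∎

*Proof of Theorem 2.3.* – Substitute $\Phi^{(-k)}=\Phi_n-(\Phi^{(k)}-\Phi_n)/(V-1)$ to obtain

$$CV_V(1/T)=\frac1\pi\int w\Big[(\varphi_T^2-2\varphi_T)|\Phi_n|^2+\frac1n\Big(2\varphi_T+\frac{\varphi_T^2}{V-1}\Big)W_n^V\Big].$$

Thus (3) holds with $\Theta_n(T)=\langle(1+\varphi_T/(V-1))W_n^V\rangle_T$.

By Lemma 3.2(a), the processes $\zeta_n^{(k)}=\sqrt{n/V}\,(\Phi^{(k)}-\Phi_g)(T_n+\cdot)$ converge jointly to independent copies $\xi^{(k)}$ of $\xi$. As before, we may take the convergence to be almost sure. We have

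$$\zeta_n=V^{-1/2}\sum_k\zeta_n^{(k)},\qquad W_n^V(T_n+\cdot)=\frac1{V-1}\sum_k\big|\zeta_n^{(k)}-V^{-1/2}\zeta_n\big|^2.$$

Let $z$ and $\theta$ be the limits of these two processes. The bound $W_n^V(T_n+s)\le C(1+s^2)^2$ holds along each sample path. Together with the argument for (11) and $\langle\varphi_T\rangle_T\to0$, it verifies the conditions on $\Theta_n$ in Proposition 3.4.

The indicator of $F_n^V$ converges a.s. to that of $\{|z(0)|^2>\theta(0)\}$. Make an orthogonal change of variables in $(\xi^{(k)}(0))_k$. It shows that $|z(0)|^2$ is standard exponential, and that $\theta(0)$ is an independent average of $V-1$ independent standard exponentials. The limiting probability is therefore

$$Ee^{-\theta(0)}=\Big(1+\frac1{V-1}\Big)^{-(V-1)}=\Big(1-\frac1V\Big)^{V-1}.\qquad∎$$

### 3.3. Proof of Theorem 2.2

Here $\ell\triangleq T_n^{1-\gamma}\ge1$. We show that $\Delta_n$ has many nearly uncorrelated opportunities to become negative before $N_n$ matters.

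**Step 1: choice of the frequencies.** Fix $\eta\in(0,1)$. Lemmas 3.1(c) and 3.2(a) give $Q_n\ge n^c$ on $(0,(1-\eta)T_n]$ and $\sup_{[0,T_n]}|\xi_n|=O_P(T_n^2)$. Hence

$$P\big(\Delta_n>0\text{ on }(0,(1-\eta)T_n]\big)\to1. \tag{14}$$

Fix $m\ge2$. By continuity of $A$, choose $t_1,\dots,t_m$, depending on $n$, with

$$A(t_j)=nB(T_n)\,T_n^{\gamma r+\gamma j/(m+1)}.$$

By Lemma 3.1, $t_j/T_n\to1$ and $t_{j+1}^\gamma-t_j^\gamma\asymp\log T_n$. In particular $(t_{j+1}-t_j)/\ell\to\infty$. The same lemma gives

$$Q_n(t_j)=o(T_n^{-\gamma r}),\qquad EN_n(t_m)\le\frac{v(t_m)}n\le CB(T_n)\,T_n^{-\gamma/(m+1)}. \tag{15}$$

**Step 2: reduction to a degenerate $U$-statistic.** Put $a_j=(1-\varphi_{t_j})p_{t_j}$ and $e_t(y)=e^{ity}-\Phi_g(t)$. Define

$$H_j(y,y')=\int a_j(t)\operatorname{Re}\big(e_t(y)\overline{e_t(y')}\big)dt,\qquad U_j=\frac1n\sum_{k\ne l}H_j(Y_k,Y_l).$$

We have $\big||e_t|^2-1\big|\le3|\Phi_g(t)|$, $\int a_j=1-\langle\varphi_{t_j}\rangle_{t_j}$ and $W_n\ge1-|\Phi_n|^2$. Expanding $n\|\Phi_n\|_{t_j}^2$ therefore gives

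$$\Delta_n(t_j)\le\big[Q_n(t_j)-\langle\varphi_{t_j}\rangle_{t_j}\big]+L_j+U_j+\big\langle3|\Phi_g|+|\Phi_n|^2\big\rangle_{t_j},$$

where $L_j=2\sqrt n\operatorname{Re}\int a_j\overline{\Phi_g}\,\xi_n$.

The bracket is negative for large $n$, by (15) and Lemma 3.1(a). The last term has expectation $O(T_n^{-k})$ for every $k$, by Lemma 3.1(a) and the decay of $\Phi_g$. Plancherel's theorem and $a_j\le C/\ell$ give

$$EL_j^2\le8\pi\|g\|_\infty\,n\int a_j^2|\Phi_g|^2\le C\ell^{-1}Q_n(t_j)=o(\ell^{-1}).$$

Consequently

$$\Delta_n(t_j)\le U_j+o_P(\ell^{-1/2}). \tag{16}$$

**Step 3: moments.** The kernels $H_j$ are symmetric, bounded by 4, and centred in each variable. They define nonnegative operators on $L^2(g)$. A direct computation, followed by the same decay estimate, gives

$$\begin{aligned}\operatorname{tr}(H_iH_j)&=\frac12\iint a_i(s)a_j(t)\Big(|Ee_s(Y)\overline{e_t(Y)}|^2+|Ee_s(Y)e_t(Y)|^2\Big)ds\,dt\\&=\frac12\iint a_i(s)a_j(t)|\Phi_g(s-t)|^2ds\,dt+o(\ell^{-1}).\end{aligned}$$

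As $a_j\ge c/\ell$ on an interval of length at least $c\ell$, we obtain $\operatorname{tr}H_j^2\ge c/\ell$.

For $i<j$, split the integral in $t$ at $(t_i+t_j)/2$. Below this point $a_j$ has mass $o(1)$. Above it, $|s-t|\ge(t_j-t_i)/2\to\infty$ on the support of $a_i$. Since $a_i\le C/\ell$ and $\Phi_g\in L^2$, both parts are $o(1/\ell)$. Thus $\operatorname{tr}(H_iH_j)=o(1/\ell)$.

Clearly $EU_iU_j=2(1-1/n)\operatorname{tr}(H_iH_j)$. In $EU_i^2U_j^2$, a term vanishes unless every sample index occurs at least twice. Terms with at most three distinct indices contribute $O(1/n)$. The 60 admissible pairings account for the rest:

$$EU_i^2U_j^2=4\operatorname{tr}H_i^2\operatorname{tr}H_j^2+8(\operatorname{tr}H_iH_j)^2+32\operatorname{tr}(H_i^2H_j^2)+16\operatorname{tr}(H_iH_jH_iH_j)+O(1/n).$$

Because the operators are nonnegative,

$$|\operatorname{tr}(H_iH_jH_iH_j)|\le\operatorname{tr}(H_i^2H_j^2)\le(\operatorname{tr}H_i^2\operatorname{tr}H_j^2)^{1/2}\operatorname{tr}(H_iH_j).$$

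Put $Z_j=U_j/(2\operatorname{tr}H_j^2)^{1/2}$. Since $\ell^2/n\to0$, we conclude that, for $i\ne j$,

$$EZ_j^2\to1,\qquad EZ_iZ_j\to0,\qquad EZ_i^2Z_j^2\to1,\qquad\limsup_n EZ_j^4\le15. \tag{17}$$

**Step 4: conclusion.** Let $M_k=m^{-1}\sum_jZ_j^k$ and $\kappa=m^{-1/4}$. Suppose that $Z_j\ge-\kappa$ for all $j$. Then $|Z_j|\le Z_j+2\kappa$, and Hölder's inequality gives $M_2^3\le(M_1+2\kappa)^2M_4$. So at least one of the following events occurs:

$$M_1>\kappa,\qquad M_2<\tfrac12,\qquad M_4\ge\frac1{72\kappa^2}.$$

By (17) and Markov's inequality, their total probability is at most $Cm^{-1/2}+o(1)$, where $C$ is an absolute constant.

Outside these events, some $U_j$ is below $-c\kappa\ell^{-1/2}$. By (16), (14) and (4), with probability at least $1-Cm^{-1/2}-o(1)$,

$$(1-\eta)T_n\le\hat T\le t_m.$$

On this event, $N_n(\hat T)\le N_n(t_m)$, which is $o_P(B(T_n))$ by (15). Also $1-o(1)\le B(\hat T)/B(T_n)\le(1-\eta)^{-C}$ by Lemma 3.1(b). Apply (5), and let $n\to\infty$, then $m\to\infty$ and $\eta\to0$. This gives $ISE(\hat b)/B(T_n)\to1$ in probability. ∎
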